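# Convexity Forced by Pointwise Levitin–Polyak Well-Posedness of Finite Order in Set Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parametric set optimization problems with continuous compact-valued data which are pointwise Levitin–Polyak (LP) well-posed at every $l$-weak minimal solution, for every parameter. If the parameter ranges over an interval and the dependence on it is Lipschitz, each solution lies on a continuous curve of solutions. For the family of all linear tilts of one problem in a normed space, we prove a theorem of Bunt–Motzkin type. If the well-posedness is of finite order, then the feasible set is convex, the objective satisfies an increasing slope inequality, and local solutions are global. Finite order means a Hölder estimate whose exponent may vary with the solution and the tilt. It is automatic for semialgebraic data, and it is not needed for the convexity of planar feasible sets. For Lipschitz semialgebraic data we obtain a necessary and sufficient condition.

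*2020 Mathematics Subject Classification.* 49J53, 49K40, 90C26, 90C31.

*Key words and phrases.* Parametric set optimization, $l$-weak minimal solution, Levitin–Polyak well-posedness, Chebyshev set, continuous selection.

## 1. Introduction

In set optimization the values of the objective are compared by set order relations, as proposed by Kuroiwa [12]. Much of the theory concerns the behaviour of solutions under changes of the data.

Xu and Li [20] and Han and Huang [7] gave conditions for semicontinuity of the solution maps. Bednarczuk [1] obtained Hölder estimates in vector optimization, and Han [6] recently proved Lipschitz stability of weak minimal point sets in a cone Hausdorff distance. Crespi et al. [5] compared pointwise and global well-posedness, and Khoshkhabar-amiranloo [10] characterized LP well-posedness for $l$-minimal solutions. Tahu, Dhingra, Kumar and Garg [16] defined pointwise LP well-posedness for parametric problems, and they did so at $l$-*weak* minimal solutions. Their Theorem 4.10 assumes this property at all such solutions of one problem.

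We ask what this hypothesis forces when it holds for every parameter. Convexity assumptions are the usual way to secure it. Can it hold for a whole family without any convexity?

For scalar problems under linear tilts the answer is classical. Bunt [3] and Motzkin [14] showed that a closed set in Euclidean space admitting unique nearest points is convex. Soloviov [15] and Volle, Hiriart-Urruty and Zălinescu [17, 18, 19] showed, in various Banach space settings, that a function whose tilts are well-posed is convex. The latter results rest on differentiability of the optimal value as a function of the tilt. In a set optimization problem, well-posedness at every solution is compatible with a continuum of solutions having incomparable values. There is then no single optimal value to differentiate, and the natural scalarizations need not be convex (Example 4.1). We know of no corresponding result for weak minimal solutions of vector or set optimization problems.

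Our main result, Theorem 4.1, concerns the problems
$$\operatorname{Min}\ G(x)-\langle t,x\rangle e\quad\text{subject to } x\in M,\qquad t\in X^*,$$
where $M$ is a compact subset of a normed space $X$, $G$ is continuous and compact-valued, and $e$ is an interior point of the ordering cone. If all of them are pointwise LP well-posed of finite order at all their solutions, then $M$ is convex and $G$ has increasing slopes along segments. The proof moves a solution continuously by varying the tilt, and fixes its coordinates one at a time. The main difficulty is to keep the coordinates already fixed without losing control of the objective (Lemma 4.2).

Section 2 contains the definitions and basic tools. Section 3 constructs continuous solution curves for one-parameter families. Section 4 proves the convexity theorem, its planar version without the order assumption, and a characterization for Lipschitz data in finite dimension.

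## 2. Preliminaries

Let $X$ and $Y\neq\{0\}$ be real normed spaces, $K\subseteq Y$ a closed convex pointed cone, and $e\in\operatorname{int}K$. For nonempty $A,B\subseteq Y$,
$$A\le^l_K B\iff B\subseteq A+K,\qquad A<^l_K B\iff B\subseteq A+\operatorname{int}K.$$
Let $T$ be a subset of a normed space. Throughout, $M:T\rightrightarrows X$ and $F:X\times T\rightrightarrows Y$ have nonempty compact values and are continuous for the Hausdorff distance. We consider
$$(\mathrm P(t))\qquad \operatorname{Min}\ F(x,t)\quad\text{subject to } x\in M(t).$$
A point $y\in M(t)$ is an *$l$-weak minimal solution* if $x\in M(t)$ and $F(x,t)<^l_K F(y,t)$ imply $F(y,t)<^l_K F(x,t)$. We write $W(t)$ for the set of these points and call them solutions. A *local solution* is a solution of the problem restricted to a neighbourhood of that point. As in [16], put
$$S^e(y,t,\varepsilon)=\{x\in X: d(x,M(t))\le\varepsilon,\ F(x,t)\le^l_K F(y,t)+\varepsilon e\}.$$

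**Definition 2.1** ([16]). $(\mathrm P(t))$ is *pointwise LP well-posed* at $y\in W(t)$ if $x_j\to y$ whenever $t_j\to t$, $\varepsilon_j\downarrow0$ and $x_j\in S^e(y,t_j,\varepsilon_j)$.

**Definition 2.2.** The family is *totally well-posed* if, for every $t\in T$, $(\mathrm P(t))$ is pointwise LP well-posed at every $y\in W(t)$. It is totally well-posed *of finite order* if, in addition, for each such $t$ and $y$ there is $\alpha>0$ with
$$\operatorname{diam}\big(S^e(y,t,\varepsilon)\cap M(t)\big)\le\varepsilon^\alpha$$
along some sequence of numbers $\varepsilon\downarrow0$.

We use the standard scalarization of the order; see [9]. The function $\varphi(y)=\min\{r\in\mathbb R: re-y\in K\}$ is sublinear and Lipschitz. It satisfies $\varphi(y+re)=\varphi(y)+r$, and it is negative exactly on $-\operatorname{int}K$. For nonempty compact $A,B$ put
$$Q(A,B)=\max_{b\in B}\min_{a\in A}\varphi(a-b).$$
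Then $Q$ is Lipschitz for the Hausdorff distance, and
$$Q(A,B)\le r\iff A\le^l_K B+re,\qquad Q(A,B)<0\iff A<^l_K B,$$
$$Q(A,A)=0,\qquad Q(A,C)\le Q(A,B)+Q(B,C).$$
We write $q_t(x,y)=Q(F(x,t),F(y,t))$.

**Lemma 2.1.**

(i) *$W(t)=\{y\in M(t): q_t(x,y)\ge0\text{ for all }x\in M(t)\}$, and $W$ has closed graph.*

(ii) *For nonempty compact $B\subseteq Y$, every minimizer of $Q(F(\cdot,t),B)$ over $M(t)$ lies in $W(t)$. In particular, $W(t)\ne\emptyset$.*

(iii) *$(\mathrm P(t))$ is pointwise LP well-posed at $y\in W(t)$ if and only if $q_t(x,y)>0$ for all $x\in M(t)\setminus\{y\}$.*

*Proof.* (i) Since $q_t(x,y)+q_t(y,x)\ge0$, the two terms cannot both be negative. This gives the formula. Closedness follows from the continuity of $M$ and $F$.

(ii) If $y$ is a minimizer and $x\in M(t)$, then $q_t(x,y)\ge Q(F(x,t),B)-Q(F(y,t),B)\ge0$.

(iii) For necessity, use constant sequences. Conversely, let $x_j$ be as in Definition 2.1. Every subsequence has a further subsequence converging to some $x\in M(t)$. By continuity $q_t(x,y)\le0$, so $x=y$. □

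The next lemma is a variant of Koch's theorem on arcs in ordered spaces [11].

**Lemma 2.2.** *Let $\Gamma\subseteq X\times[0,b]$ be compact, and let $\preceq$ be a closed, reflexive and transitive relation on $\Gamma$. Assume that*

(a) *$(x,s)\preceq(x',s')$ implies $s<s'$ or $(x,s)=(x',s')$;*

(b) *for $(x,s)\in\Gamma$ and $s'\in[s,b]$ there is $(x',s')\in\Gamma$ with $(x,s)\preceq(x',s')$.*

*Then for each $(x_0,0)\in\Gamma$ there is a continuous curve $x:[0,b]\to X$ with graph in $\Gamma$ such that $x(0)=x_0$ and $(x(s),s)\preceq(x(s'),s')$ for $s\le s'$.*

*Proof.* By compactness and (a),
$$\omega(r):=\sup\{\|x-x'\|:(x,s)\preceq(x',s'),\ s'-s\le r\}\to0\quad\text{as }r\downarrow0.$$
By (b) and transitivity, for each $N$ there is an increasing chain in $\Gamma$ over the grid $\{jb2^{-N}:0\le j\le 2^N\}$, starting at $(x_0,0)$. A diagonal subsequence of these chains converges at every dyadic point. The limit is increasing because the relation is closed, so it has modulus of continuity $\omega$. Its continuous extension to $[0,b]$ is the required curve. □

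## 3. Continuous solution curves

A continuous compact-valued map need not have a continuous selection, although a Lipschitz map on an interval has one [8]. The following theorem gives selections of $W$ without any Lipschitz estimate for $W$ itself.

**Theorem 3.1.** *Let $T=[0,1]$ and let the family be totally well-posed. Suppose there is $L\ge0$ such that, for all $s,t\in T$ and $x\in M(s)$, some $x'\in M(t)$ satisfies*
$$F(x',t)\le^l_K F(x,s)+L|t-s|e. \tag{3.1}$$
*Then for every $t_0\in T$ and $x_0\in W(t_0)$ there is a continuous curve $x:T\to X$ with $x(t_0)=x_0$ and $x(t)\in W(t)$ for all $t$.*

*Proof.* By symmetry it suffices to construct the curve on $[t_0,1]$. The graph of $W$ over this interval is compact. On it, put $(x,s)\preceq(x',s')$ if
$$s\le s'\quad\text{and}\quad Q(F(x',s'),F(x,s))\le L(s'-s).$$
This relation is closed, reflexive and transitive. Condition (a) of Lemma 2.2 follows from Lemma 2.1(iii). For (b), minimize $Q(F(\cdot,s'),F(x,s))$ over $M(s')$, and use (3.1) and Lemma 2.1(ii). Lemma 2.2 now gives the curve. □

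**Remark 3.1.** Condition (3.1) holds when $M$ and $F$ are Lipschitz. The step-by-step minimization above is the incremental scheme for rate-independent systems [13]. Solutions play the role of stable states, and pointwise well-posedness excludes jumps.

The next example adapts known multifunctions without continuous selections; compare [4, 8].

**Example 3.1.** Let $X=\mathbb C$, $Y=\mathbb R^3$, $K=\mathbb R^3_+$ and $F(x,t)=\{Jx\}$, where $J$ is a real-linear isomorphism onto the plane $y_1+y_2+y_3=0$. Distinct points have incomparable values. Hence $W=M$, and the family is totally well-posed for every choice of $M$.

(i) (Hölder dependence is not enough.) Let $r(t)=\exp(-1/t)$, let $M(0)$ be the unit circle, and put
$$M(t)=\{\exp(i(\vartheta+\log t)): r(t)\le\vartheta\le2\pi-r(t)\},\qquad 0<t\le1.$$
For $s<t$ and $h=t-s$, the Hausdorff distance between $M(s)$ and $M(t)$ is at most $\min\{r(t),2h/s\}$. Separating the cases $s\ge h^\gamma$ and $s<h^\gamma$ shows that $M$ is Hölder with exponent $1-\gamma$, for every $\gamma\in(0,1)$. A continuous selection would have a continuous argument $\vartheta(t)$ on $[0,1]$. Then $\vartheta(t)-\log t\in2\pi\mathbb Z$ for some $t>0$, which is impossible.

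(ii) (Two parameters are too many.) On the closed unit disc, $M(t)=\{x:x^2=t|t|\}$ is Lipschitz. It has no continuous selection on any circle $|t|=\rho>0$.

## 4. Linear tilts and convexity

In this section $T=X^*$, the feasible set is a fixed compact set $M$, and
$$F(x,t)=G(x)-\langle t,x\rangle e,$$
where $G$ is continuous with nonempty compact values. We call this the *tilted family*. With $q(x,y)=Q(G(x),G(y))$, we have
$$q_t(x,y)=q(x,y)-\langle t,x-y\rangle.$$

We first set up notation for fixing finitely many coordinates. Assume that the tilted family is totally well-posed. Let $\pi=(\pi_1,\dots,\pi_n):X\to\mathbb R^n$ be a continuous affine map such that $\operatorname{conv}\pi(M)$ contains a Euclidean ball of radius $\rho>0$ centred at $0$. We identify $u\in\mathbb R^n$ with the tilt given by the linear part of $u\cdot\pi$, so that
$$q_u(x,y)=q(x,y)-u\cdot(\pi x-\pi y).$$
Let $w_1,\dots,w_n$ be the standard basis. For $0\le k\le n$ put
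$$V_k=\operatorname{span}\{w_1,\dots,w_k\},\qquad M_k=\{x\in M:\pi_1x=\dots=\pi_kx=0\},$$
$$W_k(u)=M_k\cap\bigcup_{u'\in u+V_k}W(u').$$
Thus $W_0=W$. On $M_k\times M_k$, the function $q_u$ depends only on $u+V_k$. By Lemma 2.1(iii),
$$y\in W_k(u),\ x\in M_k\setminus\{y\}\ \Longrightarrow\ q_u(x,y)>0. \tag{4.1}$$

Let $\bar q$ be the maximum of $q$ on $M\times M$. If $y\in M_k\cap W(u')$ with $u'\in u+V_k$, then $u'\cdot(\pi x-\pi y)\le\bar q$ for all $x\in M$. Hence $\rho|u'|\le\bar q+u\cdot\pi y$. This bound on $u'$ shows that $W_k$ has closed graph. For $k<n$ it also gives
$$y\in W_k(u)\ \Longrightarrow\ \rho|u_{k+1}|\le\bar q+u\cdot\pi y. \tag{4.2}$$

We shall prove the following domination property by induction on $k$.

$(D_k)$ *For all $u,u'\in\mathbb R^n$ and $y\in W_k(u)$, there is $y'\in W_k(u')$ with $q_{u'}(y',y)\le0$.*

Property $(D_0)$ follows from Lemma 2.1(ii) with $B=F(y,u')$.

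**Lemma 4.1.** *Let the tilted family be totally well-posed, let $k<n$, and assume $(D_k)$. For every $x\in W_k(u)$ there are $s\in\mathbb R$ and $y\in M_{k+1}\cap W_k(u+sw_{k+1})$ with $q_{u+sw_{k+1}}(y,x)\le0$.*

*Proof.* Write $\ell=\pi_{k+1}$ and $u(s)=u+sw_{k+1}$. The case $\ell(x)=0$ is trivial, and by symmetry we may assume $\ell(x)<0$. By (4.2), there is $b>0$ such that $\ell>0$ on $W_k(u(b))$.

On the compact set $\Gamma=\{(y,s):0\le s\le b,\ y\in W_k(u(s))\}$, put $(y,s)\preceq(y',s')$ if $s\le s'$ and $q_{u(s')}(y',y)\le0$. This relation is closed and reflexive. It satisfies (a) and (b) of Lemma 2.2 by (4.1) and $(D_k)$.

If $(y,s)\preceq(y',s')$, then
$$0\le q_{u(s)}(y',y)\le(s'-s)(\ell(y')-\ell(y)).$$
Together with (a), this gives $\ell(y')\ge\ell(y)$. Therefore $q_{u(s'')}(y',y)\le0$ for all $s''\ge s'$, and transitivity follows from the triangle inequality.

Lemma 2.2 gives a continuous increasing curve starting at $(x,0)$. Along it $\ell$ changes sign, so $\ell$ vanishes at some point of the curve. □

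The next lemma is the only place where finite order is used. Changing the tilt pushes a solution off $M_{k+1}$, and returning by Lemma 4.1 incurs an error. If this error is too large, we withdraw half of the correction and take a much longer step. The distance from $M_{k+1}$ then grows slowly compared with the step, which forces the process to end.

**Lemma 4.2.** *Let the tilted family be totally well-posed of finite order, let $k<n$, and assume $(D_k)$. For $y\in W_{k+1}(u)$, $v\in\mathbb R^n$ and $\eta\in(0,1)$, there are $\tau\in(0,\eta]$ and $y'\in W_{k+1}(u+\tau v)$ with*
$$q_{u+\tau v}(y',y)\le3\eta\tau.$$

*Proof.* After changing $u$ by an element of $V_{k+1}$, we may assume $y\in W(u)$. Put $\ell=\pi_{k+1}$, $g(x)=v\cdot(\pi x-\pi y)$, and
$$p_{\sigma,\tau}=q_{u+\sigma w_{k+1}+\tau v},\qquad A(\sigma,\tau)=W_k(u+\sigma w_{k+1}+\tau v).$$
Thus
$$p_{\sigma,\tau}(x',x)=p_{0,0}(x',x)-\sigma(\ell(x')-\ell(x))-\tau(g(x')-g(x)).$$
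Choose $C\ge1$ such that $|g|\le C$ on $M$, and such that $|\sigma|\le C$ whenever $0\le\tau\le1$ and $A(\sigma,\tau)$ meets $M_{k+1}$. This is possible by (4.2).

By finite order at $y$, after decreasing the exponent, there is $\alpha\in(0,1]$ such that arbitrarily small $\delta>0$ satisfy
$$x\in M,\ p_{0,0}(x,y)\le C\delta\ \Longrightarrow\ |\ell(x)|\le\delta^\alpha. \tag{4.3}$$
Put $\Lambda=4^{2/\alpha}$. By well-posedness at $y$, there is $\beta\in(0,\eta]$ such that
$$x\in M,\ p_{0,0}(x,y)\le\beta\ \Longrightarrow\ |g(x)|\le\frac{\eta}{2\Lambda}. \tag{4.4}$$

*Step 1: the construction.* Take a small $\delta$ satisfying (4.3). Start with $y_0=y$, $\tau_0=0$, $\delta_1=\delta$ and $\mu_1=0$.

In round $j\ge1$, put $\tau_j=\tau_{j-1}+\delta_j$. By $(D_k)$, choose $x_j\in A(\mu_j,\tau_j)$ with
$$p_{\mu_j,\tau_j}(x_j,y_{j-1})\le0. \tag{4.5}$$
By Lemma 4.1, choose $\sigma_j$ and $y_j\in M_{k+1}\cap A(\sigma_j,\tau_j)$ with
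$$p_{\sigma_j,\tau_j}(y_j,x_j)\le0. \tag{4.6}$$
Put $a_j=|\ell(x_j)|$ and $E_j=|\sigma_j-\mu_j|\,a_j$. If $E_j\le\eta\delta_j$, stop. Otherwise continue with
$$\delta_{j+1}=\frac{\Lambda E_j}{\eta},\qquad \mu_{j+1}=\frac{\mu_j+\sigma_j}{2}.$$
In that case $\delta_{j+1}>\Lambda\delta_j$. Consequently $\Lambda^{j-1}\delta\le\delta_j\le\tau_j\le2\delta_j$ in every round.

*Step 2: two estimates.* Since $\ell$ vanishes at $y_{j-1}$ and $y_j$, (4.5) and (4.6) give
$$p_{0,\tau_j}(y_j,y_{j-1})\le(\mu_j-\sigma_j)\ell(x_j)\le E_j.$$
Also $p_{0,\tau_j}(y_{j-1},y)=p_{0,\tau_{j-1}}(y_{j-1},y)-\delta_jg(y_{j-1})$. By the triangle inequality and induction,
$$p_{0,\tau_j}(y_j,y)\le\sum_{i=1}^j\big(E_i+\delta_i|g(y_{i-1})|\big). \tag{4.7}$$

Suppose that round $j+1$ is performed. Write
$$p=p_{0,\tau_j},\qquad s=\sigma_j-\mu_j\ne0,\qquad \Delta=\delta_{j+1}\big(g(x_{j+1})-g(y_j)\big).$$
Apply (4.1) to $y_j\in A(\sigma_j,\tau_j)$, and use (4.5) for round $j+1$. This gives
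$$\sigma_j\ell(x_{j+1})\le p(x_{j+1},y_j)\le\mu_{j+1}\ell(x_{j+1})+\Delta,$$
so $\frac s2\ell(x_{j+1})\le\Delta$. Next apply (4.1) to $x_j\in A(\mu_j,\tau_j)$, and use the triangle inequality through $y_j$ together with (4.6). This gives
$$\mu_j\big(\ell(x_{j+1})-\ell(x_j)\big)\le p(x_{j+1},x_j)\le\mu_{j+1}\ell(x_{j+1})+\Delta-\sigma_j\ell(x_j),$$
so $-\frac s2\ell(x_{j+1})\le\Delta+E_j$. Hence $|s|a_{j+1}\le2(E_j+|\Delta|)$, that is,
$$a_{j+1}\le2a_j\Big(1+\frac\Lambda\eta\,|g(x_{j+1})-g(y_j)|\Big). \tag{4.8}$$

*Step 3: all rounds stay near $y$.* We claim that, if $\delta$ is small enough, every round that is performed satisfies
$$\tau_j\le\eta,\qquad a_j\le4^{j-1}\delta^\alpha. \tag{4.9}$$
Put $\theta=\delta^{\alpha/2}$. Below, $O(\theta)$ denotes $\theta$ times a constant depending only on $C$, $\Lambda$ and $\eta$, and not on $j$ or $\delta$. We take $\delta$ so small that each of these finitely many bounds is at most $\beta$.

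For $j=1$, (4.5) gives $p_{0,0}(x_1,y)\le C\delta$, so (4.9) follows from (4.3).

Assume (4.9) for all rounds $i\le j$. Since $\Lambda^{i-1}\delta\le1$, we have $4^{i-1}\le\delta^{-\alpha/2}$, and hence $a_i\le\theta$. By the choice of $C$ we have $|\sigma_i|\le C$, and by averaging $|\mu_i|\le C$. Thus $E_i\le2C\theta$.

It follows that $\delta_i$ and $\tau_i$ are at most $O(\theta)$ for $i\le j$, and also for $i=j+1$ if that round is performed. Moreover,
$$\sum_{i\le j}E_i\le\tau_j+E_j\le O(\theta).$$
By (4.7), $p_{0,0}(y_j,y)\le O(\theta)$. Therefore (4.4) gives
$$|g(y_j)|\le\frac{\eta}{2\Lambda}. \tag{4.10}$$

Suppose that round $j+1$ is performed. Then $\tau_{j+1}\le O(\theta)\le\eta$ and $|\mu_{j+1}|\le C$. Using only $|g|\le C$ in (4.8), we get $a_{j+1}\le O(\theta)$. By (4.5),
$$p_{0,0}(x_{j+1},y)\le Ca_{j+1}+2C\tau_{j+1}+p_{0,0}(y_j,y)\le O(\theta).$$
Hence $|g(x_{j+1})|\le\eta/(2\Lambda)$. Substituting this and (4.10) into (4.8) yields $a_{j+1}\le4a_j$. This proves (4.9), and also (4.10), in every round.

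*Step 4: termination.* Since $\Lambda^{j-1}\delta\le\tau_j\le\eta$, the construction stops in some round $J$. We have $E_i=\eta\delta_{i+1}/\Lambda$ for $i<J$ and $E_J\le\eta\delta_J$, so $\sum_{i\le J}E_i\le2\eta\tau_J$. By (4.7), (4.10) and $g(y_0)=0$,
$$p_{0,\tau_J}(y_J,y)\le3\eta\tau_J.$$
As $y_J\in W_{k+1}(u+\tau_Jv)$, we may take $y'=y_J$ and $\tau=\tau_J$. □

**Lemma 4.3.** *If the tilted family is totally well-posed of finite order, then $(D_k)$ holds for $0\le k\le n$.*

*Proof.* Assume $(D_k)$ with $k<n$. Let $y\in W_{k+1}(u)$, $u'\in\mathbb R^n$ and $v=u'-u$. For $s>0$ define
$$m(s)=\frac1s\min\{q_{u+sv}(x,y):x\in W_{k+1}(u+sv)\},\qquad\min\emptyset=+\infty.$$
We must show that $m(1)\le0$. The function $m$ is lower semicontinuous, because $W_{k+1}$ has closed graph and $M$ is compact. Lemma 4.2 gives $\liminf_{s\downarrow0}m(s)\le0$.

Let $m(s)$ be finite and attained at $x$. By (4.1),
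$$0\le q_u(x,y)=s\,m(s)+s\,v\cdot(\pi x-\pi y).$$
Hence, for every $\tau>0$,
$$q_{u+(s+\tau)v}(x,y)=s\,m(s)-\tau v\cdot(\pi x-\pi y)\le(s+\tau)m(s).$$
Apply Lemma 4.2 at $x$ and use the triangle inequality. For each $\eta\in(0,1)$ we obtain $\tau\in(0,\eta]$ with
$$m(s+\tau)\le m(s)+3\eta\tau/s. \tag{4.11}$$

Now let $s_0\in(0,1)$ with $m(s_0)<\infty$, and let $\gamma>0$. The set
$$\{s\in[s_0,1]:m(s)\le m(s_0)+\gamma(s-s_0)\}$$
is nonempty and closed. By (4.11), its largest element is $1$. Letting $\gamma\downarrow0$ gives $m(1)\le m(s_0)$. Hence $m(1)\le\liminf_{s\downarrow0}m(s)\le0$. □

**Lemma 4.4.** *Let the tilted family be totally well-posed of finite order. Let $\pi:X\to\mathbb R^n$ be any continuous affine map, let $\xi\ne\zeta$ be interior points of $\operatorname{conv}\pi(M)$, and let $\lambda\in(0,1)$. There are $x,y,z\in M$ and $t\in X^*$ such that*
$$\pi x=\xi,\qquad\pi y=\zeta,\qquad\pi z=(1-\lambda)\zeta+\lambda\xi,$$
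$$z\in W(t),\qquad q_t(z,y)\le0,\qquad(1-\lambda)q(z,y)\le\lambda q(x,z).$$

*Proof.* Every interior point of $\operatorname{conv}\pi(M)$ is the image of a point of some $W(u)$, $u\in\mathbb R^n$. Indeed, translate $\pi$ so that the point is $0$. Start from an element of $W_0(0)$, and apply Lemma 4.1 for $k=0,\dots,n-1$. Lemma 4.3 supplies the hypotheses $(D_k)$.

Now change affine coordinates in $\mathbb R^n$ so that $\zeta=-\lambda w_n$ and $\xi=(1-\lambda)w_n$. Choose such preimages $x$ and $y$ of $\xi$ and $\zeta$. Then $y\in W_{n-1}(u)$ for some $u$.

Lemma 4.1 gives $u'$ and $z\in M_n\cap W_{n-1}(u')$ with $q_{u'}(z,y)\le0$. After changing $u'$ by an element of $V_{n-1}$, we have $z\in W(u')$. Therefore
$$q(z,y)\le\lambda u'_n,\qquad q(x,z)\ge(1-\lambda)u'_n,$$
which proves the last inequality. □

We can now prove the main result.

**Theorem 4.1.** *Suppose that the tilted family is totally well-posed of finite order. Then:*

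(i) *$M$ is convex.*

(ii) *For $x,y\in M$, $\lambda\in(0,1)$ and $z=(1-\lambda)y+\lambda x$,*
$$\frac{q(z,y)}{\lambda}\le\frac{q(x,z)}{1-\lambda}. \tag{4.12}$$

(iii) *For every $t$, every local solution of $(\mathrm P(t))$ belongs to $W(t)$.*

(iv) *If $X$ is finite-dimensional, every relative interior point of $M$ belongs to $W(t)$ for some $t$.*

*Proof.* (i) and (ii). Fix distinct $x,y\in M$ and $\lambda\in(0,1)$, and put $z=(1-\lambda)y+\lambda x$. Let $\Phi\subseteq X^*$ be a finite set separating $x$ from $y$. Evaluation of the members of $\Phi$ maps $M$ into $\mathbb R^\Phi$. Compose this map with an affine map that takes the affine hull of the image of $M$ bijectively onto some $\mathbb R^n$, and call the result $\pi$. Then $\operatorname{conv}\pi(M)$ has nonempty interior.

Apply Lemma 4.4 with $\xi\to\pi x$ and $\zeta\to\pi y$. By compactness, there is a triple $(x',y',z')\in M^3$ which satisfies (4.12) and agrees with $(x,y,z)$ under every member of $\Phi$.

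Such triples form a nonempty compact set, which decreases as $\Phi$ grows. Hence one triple works for all $\Phi$. Since $X^*$ separates points, this triple is $(x,y,z)$. Thus $z\in M$, and (4.12) holds.

(iii) Replacing $q$ by $q_t$ subtracts $\langle t,x-y\rangle$ from both sides of (4.12). If $y$ is a local solution and $x\in M$, then $q_t(z,y)\ge0$ for small $\lambda$. So $q_t(x,z)\ge0$, and letting $\lambda\downarrow0$ gives $q_t(x,y)\ge0$.

(iv) This is trivial for a singleton. Otherwise apply Lemma 4.4 with $\pi$ mapping the affine hull of $M$ bijectively onto $\mathbb R^n$. □

For a real function $G$, inequality (4.12) is the usual increasing slope characterization of convexity.

We call the data *semialgebraic* if $X$ and $Y$ are finite-dimensional and $M$, $K$ and the graph of $G$ are semialgebraic.

**Corollary 4.1.** *For semialgebraic data, total well-posedness of the tilted family is always of finite order. It therefore implies all conclusions of Theorem 4.1.*

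*Proof.* Let $y\in W(t)$. The function $q_t(\cdot,y)$ is continuous and semialgebraic on the compact set $M$, and it vanishes only at $y$. The Łojasiewicz inequality [2, Corollary 2.6.7] gives $c,N>0$ with $\|x-y\|^N\le c\,q_t(x,y)$ on $M$. □

In dimension two, convexity needs no order assumption.

**Theorem 4.2.** *If the tilted family is totally well-posed, then the image of $M$ under every continuous linear map $X\to\mathbb R^2$ is convex. In particular, $M$ is convex if its affine hull has dimension at most two.*

*Proof.* It suffices to show that $0\in\pi(M)$ whenever $\pi:X\to\mathbb R^n$ is continuous and affine, $n\in\{1,2\}$, and $0\in\operatorname{int}\operatorname{conv}\pi(M)$. For $n=1$, this follows from $(D_0)$ and Lemma 4.1.

Let $n=2$, and suppose that $M_2=\emptyset$. The sets $W_1(\tau w_2)$ are nonempty by Lemma 4.1. Put
$$I=\{\tau\in\mathbb R:\pi_2y<0\text{ for some }y\in W_1(\tau w_2)\}.$$
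This set is closed, since $\pi_2$ does not vanish on the compact set $M_1$. By (4.2), it contains every sufficiently negative $\tau$ and no sufficiently positive $\tau$. We reach a contradiction by showing that $I$ is open.

Let $y\in M_1\cap W(\sigma w_1+\tau w_2)$ with $\pi_2y<0$. Let $\tau_j\to\tau$ and $u^j=\sigma w_1+\tau_jw_2$. By $(D_0)$, there are $x_j\in W(u^j)$ with $q_{u^j}(x_j,y)\le0$. Well-posedness gives $x_j\to y$.

By Lemma 4.1, there are $s_j$ and $y_j\in M_1\cap W(u^j+s_jw_1)$ with $q_{u^j+s_jw_1}(y_j,x_j)\le0$. The numbers $s_j$ are bounded by (4.2). Hence
$$q_{u^j}(y_j,y)\le-s_j\pi_1x_j\to0.$$
Thus $y_j\to y$, and $\tau_j\in I$ for large $j$. □

We next give necessary and sufficient conditions. For convex $M$ and $x,y\in M$, put
$$q'(y;x-y)=\limsup_{\lambda\downarrow0}\frac{q(y+\lambda(x-y),y)}{\lambda}.$$

**Theorem 4.3.** *Let $X$ be finite-dimensional, and let $G$ be Lipschitz on $M$.*

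(i) *For semialgebraic data, the tilted family is totally well-posed if and only if $M$ is convex and*
$$q(x,y)>q'(y;x-y)\quad\text{for all distinct }x,y\in M.$$

(ii) *Let $c>0$ and $r\ge1$. The estimate $q_t(x,y)\ge c\|x-y\|^r$ holds for all $t\in X^*$, $y\in W(t)$ and $x\in M$ if and only if $M$ is convex and*
$$q(x,y)\ge q'(y;x-y)+c\|x-y\|^r\quad\text{for all }x,y\in M.$$

*Proof.* If $M$ is convex and $y\in W(t)$, then $q'(y;x-y)\ge\langle t,x-y\rangle$. Therefore
$$q_t(x,y)\ge q(x,y)-q'(y;x-y). \tag{4.13}$$
This proves sufficiency in both parts.

For necessity, the family is totally well-posed of finite order in both cases, so $M$ is convex. It remains to find, for distinct $x,y\in M$, a tilt $t$ with $y\in W(t)$ and equality in (4.13).

After translating and restricting to a subspace, we may assume $\operatorname{int}M\ne\emptyset$. Choose $\kappa$ such that $q(x',y')\le\kappa\|x'-y'\|$ on $M\times M$. If $z\in W(t)\cap\operatorname{int}M$, then $\langle t,h\rangle\le\kappa\|h\|$ for small $h$, so $\|t\|\le\kappa$.

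Apply Lemma 4.4, with $\pi$ an isomorphism, to interior points tending to $x$ and $y$. For $z_\lambda=y+\lambda(x-y)$, we obtain in the limit a tilt $t_\lambda$ with
$$\|t_\lambda\|\le\kappa,\qquad z_\lambda\in W(t_\lambda),\qquad q(z_\lambda,y)\le\lambda\langle t_\lambda,x-y\rangle.$$
Let $\lambda\downarrow0$ along a sequence which realizes $q'(y;x-y)$ and along which $t_\lambda\to t$. Then $y\in W(t)$ and $q'(y;x-y)\le\langle t,x-y\rangle$. So equality holds in (4.13). □

In both examples below, $X=\mathbb R$, $Y=\mathbb R^2$, $K=\mathbb R^2_+$ and $e=(1,1)$.

**Example 4.1.** (The objective need not be cone-convex.) Let $M=[0,2]$, $d(x,r)=\min\{|x-r|,1\}$, and
$$G(x)=\{(r,-r)+(x^2+d(x,r))e:0\le r\le2\}.$$
Since $d(x,\cdot)$ is $1$-Lipschitz, for $x,y\in M$ we have
$$q(x,y)=x^2-y^2+\max_{0\le r\le2}\big(d(x,r)-d(y,r)\big)=x^2-y^2+d(x,y).$$
With $h=|x-y|$,
$$q(x,y)-q'(y;x-y)=h^2+\min\{h,1\}-h\ge\tfrac34h^2.$$
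By Theorem 4.3(ii), the tilted family is totally well-posed with uniform quadratic growth. However, $q(x,0)=x^2+\min\{x,1\}$ is not convex. It would be convex if $G$ satisfied
$$G(\lambda x+(1-\lambda)y)\le^l_K\lambda G(x)+(1-\lambda)G(y)$$
for all $x,y\in M$ and $\lambda\in[0,1]$.

**Example 4.2.** (Weak minimal solutions cannot be replaced by minimal ones.) Let $M=\{0,1\}$ and $G(x)=\{(x,-x)\}$. Then $q_t(1,0)=1-t$ and $q_t(0,1)=1+t$.

For every $t$, the problem is pointwise LP well-posed at each $l$-minimal solution, that is, at each $y$ for which $q_t(x,y)\le0$ implies $q_t(y,x)\le0$. Nevertheless, $M$ is not convex. Total well-posedness fails only at $t=\pm1$, where a weak minimal solution is not minimal.

## 5. Conclusions

For continuous compact-valued data, pointwise LP well-posedness at all $l$-weak minimal solutions is a rigid property. In Lipschitz families over an interval, it yields a continuous solution curve through each solution. Under all linear tilts and with finite order, it forces convexity of the feasible set and increasing slopes of the objective. For Lipschitz semialgebraic data, it is equivalent to convexity of the feasible set together with a strict gradient inequality.

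Finite order is not needed for scalar problems, or for the convexity of planar feasible sets. We have not determined whether it can be omitted in general.
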